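# Worst-Case Limits of Correlation-Aware Caching and Coded Delivery under Entropy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender serves $n$ cache-equipped receivers from a library of $m$ correlated files. We ask what delivery rate can be guaranteed when any $k$ files compress to $h(k)$ file lengths, where $h$ is concave and the joint distribution is otherwise arbitrary, not necessarily memoryless. For cache size $M\le h(m)/2$, the answer is within absolute constant factors of

$$\max_{1\le k\le m}\ \min\Big\{[h(k)-M]^+,\ \frac{n\,h(k)}{k},\ \frac{m\,h(k)^2}{k^2M}\Big\},$$

both for the peak rate and for the average rate under uniform demands. This rate is attained by compressing the library against greedily chosen reference files and treating the residuals as independent. For all cache sizes and all i.i.d. demand distributions, the same approach is worst-case optimal within constant factors in both memory and rate. When it is known only that the whole library compresses to $D$ file lengths, the worst-case peak rate is exactly the smaller of $[D-M]^+$ and the optimal rate for independent files. The lower bounds hold for all codes and are proved by counting decoders. Joint entropies alone cannot yield them: libraries with the same joint entropies can differ in rate by a factor of order $\min\{n,\sqrt m\}$.

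## I. Introduction and Setup

A sender holds $m\ge2$ files of $F$ bits each and reaches $n$ receivers over one noiseless broadcast link. Before any request is known, it writes $MF$ bits into the cache of each receiver. Each receiver then asks for one file, and the sender multicasts a codeword from which all requests must be recovered. The files $\mathsf W_1,\dots,\mathsf W_m$ have a known but arbitrary joint distribution. We study the least codeword length in units of $F$, either for the worst demand (the *peak rate*) or in expectation over i.i.d. requests (the *average rate*).

For independent files, coded multicasting [2] achieves a peak rate of at most $m/M$ for any number of receivers. The optimal rate is known within a factor of about two [3], and approximately for arbitrary popularities [4]. Hassanzadeh, Tulino, Llorca and Erkip [1] posed the problem for correlated files. They gave a lower bound in terms of the library entropy, and a scheme, Comp-CACM, whose rate is bounded in terms of pairwise entropies. That scheme selects reference files (I-files), compresses each remaining file (P-file) against one of them, and applies coded caching to the result.

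Other work treats memoryless libraries. The single-receiver case is solved in [5], and general inner and outer bounds appear in [6]. Gray–Wyner compression followed by coded caching is analyzed for two and three files in [7]. Files made of shared independent blocks are studied in [8], [9], and linear combinations of independent files in [10].

Two questions raised by the approach of [1] remain. What do entropies guarantee about the trade-off? And is compressing before caching the right way to obtain that guarantee? We answer both for the class of libraries in which any $k$ files compress to $h(k)F$ bits.

* We find the worst-case rate over this class in closed form, within a constant factor and at the same cache size (Theorems 2 and 4). This covers the peak rate and the average rate under uniform demands, whenever $M\le h(m)/2$ or the closed form is at least $2$.
* For each concave $h$ we construct one library, with uniform files and joint entropies given by $h$, that is hardest in the class up to constant factors in memory and rate. This holds simultaneously for all $n$, $M$ and demand distributions (Theorem 3 and Corollary 1).
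* For $h(k)=\min\{k,D\}$ we find the worst-case peak rate exactly, in terms of the rate for independent files (Theorem 1). On the worst library, it is optimal either to ignore the correlation or to give every receiver the whole library.
* Allowing a factor of two in memory, the largest ratio between the peak rates of two libraries with joint entropies given by the same $h$ has order $\min\{n,\sqrt m\}$ (Theorem 5).

The hard libraries have memory across symbol positions, which the formulation of [1] permits. Our lower bounds make no claim about memoryless libraries.

The closest precedent for the converse lies in the theory of common information. Muchnik [11] and Chernov et al. [12] used counting to construct pairs of strings whose mutual information cannot be extracted. Razenshteyn [13, Thm. 9] proved a result announced in [12] and attributed there to Muchnik: a random bipartite graph has the worst Gray–Wyner region for its size. That is essentially the case $n=1$, $m=2$ of our Theorem 1. Our union bound over decoders is an instance of the Occam argument of learning theory [14]. We use it to turn any caching scheme for a suitable correlated library into a scheme for independent files.

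Sec. II fixes the model. Sec. III states the lower bounds, and Sec. IV gives the scheme and its optimality. Sec. V compares libraries with equal entropies, and Sec. VI concludes. The converse proofs are in the appendices.

## II. Problem Formulation

**Notation:** We write $[k]=\{1,\dots,k\}$, $[x]^+=\max\{x,0\}$ and $\mathsf W_S=(\mathsf W_f:f\in S)$. Logarithms are binary, and a positive number divided by zero is $+\infty$. Constants hidden in $O(\cdot)$ do not depend on $F$.

A *library* $\mathsf W$ is a sequence, indexed by $F$, of random $m$-tuples of $F$-bit strings. A demand is a vector $\mathbf d\in[m]^n$. A caching scheme has three components.

* **Cache Encoder:** maps the library realization $w$ to strings $Z_1(w),\dots,Z_n(w)$ of a common fixed length.
* **Multicast Encoder:** maps $(\mathbf d,w)$ to a binary string $X(\mathbf d,w)$ of variable length.
* **Multicast Decoders:** receiver $u$ outputs a function of $\mathbf d$, $Z_u(w)$ and $X(\mathbf d,w)$.

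The scheme *serves* $w$ if receiver $u$ outputs $w_{d_u}$ for every $\mathbf d$ and $u$.

The *load* of a family of codeword lengths $(L_{\mathbf d})$ is $\max_{\mathbf d}L_{\mathbf d}$ under the peak criterion. Under the average criterion it is $\sum_{\mathbf d}q(\mathbf d)L_{\mathbf d}$, where $q(\mathbf d)=\prod_u q_{d_u}$ for a demand distribution $\mathbf q$ with all $q_f>0$. All rate functions below refer to the criterion under discussion.

**Definition 1.** A pair $(R,M)$ is *achievable* for $\mathsf W$ if the following holds for every $\epsilon>0$ and all large $F$. Some scheme with cache length at most $(M+\epsilon)F$ serves $\mathsf W$ with load at most $(R+\epsilon)F$, with probability at least $1-\epsilon$. The least such $R$ is denoted by $R_{\mathsf W}(M)$.

In [1] the requirements are imposed on every library realization. Our lower bounds therefore hold under that definition too.

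**Definition 2.** A *profile* is a nondecreasing concave function $h$ on $\{0,\dots,m\}$ with $h(0)=0$ and $h(1)=1$. A library is *$h$-compressible* if, for every $S\subseteq[m]$ and $\epsilon>0$,

$$\mathbb P\big(-\log P_{\mathsf W_S}(\mathsf W_S)\le(1+\epsilon)h(|S|)F\big)\to1 .$$

It *realizes* $h$ if, in addition, each file is uniform on $\{0,1\}^F$ and $H(\mathsf W_S)=h(|S|)F+O(1)$ for all $S$. The *worst-case rate* $R_h^*(M)$ is the supremum of $R_{\mathsf W}(M)$ over all $h$-compressible libraries.

Compressibility says that any $k$ files have an almost lossless description of about $h(k)F$ bits. It holds whenever each $\mathsf W_S$ takes at most $2^{h(|S|)F+O(1)}$ values. For a memoryless library it says that any $k$ files have entropy at most $h(k)F$.

We will compare $R_h^*$ with

$$\Psi_h(M)=\max_{k\in[m]}\ \min\Big\{[h(k)-M]^+,\ \frac{n\,h(k)}{k},\ \frac{m\,h(k)^2}{k^2M}\Big\}.\tag{1}$$

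We also need the performance of correlation-unaware schemes.

**Definition 3.** A *plain code* for $b$-bit files is a scheme that serves every $m$-tuple of $b$-bit strings, with codeword lengths that depend only on the demand. We let $\Phi(\delta,M)$ be the least $R$ with the following property. For every $\epsilon>0$ there are a real $F>0$ and a plain code with $b\ge(\delta-\epsilon)F$, cache length at most $(M+\epsilon)F$, and load at most $(R+\epsilon)F$.

By repeating a code and sending leftover bits uncoded, one obtains such codes for all large $F$ with $b=\lceil\delta F\rceil$. The function $\Phi$ is nondecreasing in $\delta$, and $\Phi(c\delta,cM)=c\,\Phi(\delta,M)$. By Lemmas 1 and 2 in Appendix A, $\Phi(1,M)$ is the usual rate-memory function of independent uniform files.

Two known bounds will be used. For reals $b>0$ and $\mu\ge0$, put $t=\min\{n,\lfloor n\mu/(mb)\rfloor\}$. The scheme of [2] is a plain code for $\lceil b\rceil$-bit files with cache length at most $\mu+O(1)$ and peak load

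$$\frac{n-t}{t+1}\,b+O(1)\le\min\Big\{nb,\frac{mb^2}{\mu}\Big\}+O(1),\tag{2}$$

where the constants depend only on $n$ and $m$.

For the peak rate, and for the average rate under uniform demands, we have [6, Cor. 1 and Rem. 3]

$$\Phi(1,M)\ge\big(1-(1-1/m)^\ell\big)(m-\ell M),\qquad\ell\in[n].\tag{3}$$

This follows by conditioning on $\ell$ caches and applying Shearer's inequality to the random set of files that those receivers request.

## III. Lower Bounds

We start with libraries of which only the total compressed size is constrained. For a real $D\in[1,m]$, let $h_D(k)=\min\{k,D\}$. Throughout, $c_*=1/9$ for the peak rate and $c_*=1/54$ for the average rate under uniform demands. Statements involving $c_*$ refer only to these two criteria.

**Theorem 1.** *For every $D\in[1,m]$ there is a library $\mathsf W$ realizing $h_D$ such that, for all $n$ and $M$, the peak rate is*

$$R_{\mathsf W}(M)=R^*_{h_D}(M)=\min\big\{[D-M]^+,\ \Phi(1,M)\big\}.\tag{4}$$

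*For $M\le m/2$, the same library satisfies*

$$R_{\mathsf W}(M)\ge c_*\min\big\{[D-M]^+,\ n,\ m/M\big\}.\tag{5}$$

*Proof.* See Appendix B. ∎

The library is a uniformly chosen word of a random codebook of size about $2^{DF}$. If $R+M<D$, each decoder is a table with far fewer entries than the codebook has words, so the decoders cannot be tailored to the codebook. If they succeed on it, they also succeed on a substantial fraction of all tuples. No assumption on the encoders is needed.

**Theorem 2.** *Let $h$ be a profile. If $M\le h(m)/2$ or $\Psi_h(M)\ge2$, then*

$$R_h^*(M)\ge c_*\Psi_h(M).$$

*Proof.* Let $k$ attain the maximum in (1), and put $\delta=h(k)/k$. Concavity gives $h(m)/m\le\delta\le1$. Take the library of Theorem 1 with $D=k$ and file length $\lfloor\delta F\rfloor$, and pad each file with zeros. The result is $h$-compressible, because $\delta\min\{s,k\}\le h(s)$ for all $s$. Its rate at memory $M$ is $\delta$ times the rate of the unpadded library at memory $M/\delta$.

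If $M\le h(m)/2$, then $M/\delta\le m/2$. If $\Psi_h(M)\ge2$, then $m\delta^2/M\ge2$, and again $M/\delta\le m/2$. By (5), the rate is at least

$$c_*\,\delta\min\{[k-M/\delta]^+,\ n,\ m\delta/M\}=c_*\Psi_h(M).\qquad∎$$

Some restriction on $M$ is needed. For $h(k)=k$, $n=1$ and $M=m-1$, we have $\Psi_h(M)=1$, while the rate is $1/m$.

The library in Theorem 2 depends on $n$ and $M$, and its entropies may lie below $h$. The next theorem uses a single library that realizes $h$, and it covers every cache size and demand distribution. Define

$$\rho(x)=\max_{k\in[m]}\frac{[h(k)-x]^+}{k}.\tag{6}$$

**Theorem 3.** *For every profile $h$ there is a library $\mathsf W^h$ realizing $h$ with the following property. For every $n$, if $(R,M)$ is achievable for $\mathsf W^h$, then*

$$\Phi\big(\rho(M+R),\,M\big)\le R\qquad\text{for the peak rate},\tag{7}$$

$$\Phi\big(\rho(2M+2R),\,M\big)\le6R\qquad\text{for the average rate, with any }\mathbf q.\tag{8}$$

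*Proof.* See Appendix C. ∎

## IV. Jointly Referenced Cache-Aided Coded Multicast (JR-CACM)

The scheme keeps the I-files and P-files of Comp-CACM [1], with three changes. Each P-file is compressed against all I-files together. The I-files are given to every receiver. The compression threshold may decrease as I-files are added.

* *Step 1:* Select the I-files greedily and describe them jointly.
* *Step 2:* Describe each file conditionally on the I-files, which gives its *residual*.
* *Step 3:* Split each cache between the I-file description and a plain code for the residuals.
* *Step 4:* Multicast the rest of the I-file description, followed by the plain codeword.

### A. Library Compressor

Let $\mathsf W$ be $h$-compressible. Fix $\epsilon>0$ and put $F'=(1+\epsilon)F$. For the realization $w$, define

$$g(S)=-\frac1{F'}\log P_{\mathsf W_S}(w_S).$$

With probability tending to one,

$$g(S)\le h(|S|)\quad\text{for all }S\subseteq[m].\tag{9}$$

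We assume (9) from now on and declare an error otherwise.

The compressor uses a threshold function $\delta(\cdot)\ge0$. It starts from $I=\emptyset$. While some $f\notin I$ satisfies

$$g(I\cup\{f\})>g(I)+\delta(g(I)),\tag{10}$$

it adds one such $f$ to $I$. The final set $I$ consists of the I-files. Write $g=g(I)$.

At most $2^{gF'}$ values of $\mathsf W_I$ are at least as likely as $w_I$. Hence the rank of $w_I$ in order of decreasing probability is a string $V$ of $\lceil gF'\rceil$ bits. Since (10) now fails for every $f$, each $w_f$ has conditional probability at least $2^{-\delta(g)F'}$ given $w_I$. Its conditional rank is the residual $\overline W_f$, a string of $\lceil\delta(g)F'\rceil$ bits.

**Example 1.** Let $\mathsf W_1,\mathsf W_2$ be independent and uniform, and let $\mathsf W_3=\mathsf W_1\oplus\mathsf W_2$. The files are pairwise independent, so a single reference saves nothing. With $\delta\equiv0$, the compressor selects two I-files and all residuals are empty.

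### B. Cache Encoder

Choose $M_0\in[0,M]$, possibly depending on $g$. Every receiver stores the first $\lfloor M_0F'\rfloor$ bits of $V$, or all of $V$ if it is shorter. The remaining memory $M-M_0$ holds the receiver's cache content under a plain code for $(\overline W_1,\dots,\overline W_m)$. A header of $O(\log F)$ bits in each cache records $I$, the string lengths, and the parameters of the plain code.

### C. Coded Multicast Encoder

On demand $\mathbf d$, the sender transmits the uncached part of $V$ and the plain codeword for $\mathbf d$. A plain code serves every tuple, so dependence among the residuals causes no error. Receiver $u$ obtains $w_I$ from $V$, and then $w_{d_u}$ from $\overline W_{d_u}$.

### D. Rate Upper Bound for JR-CACM

Define

$$\iota(\delta)=\max\{h(k):\ k=0\ \text{ or }\ h(k)>k\delta\},$$

$$R_h^{\rm c}(M)=\inf_{\delta\ge0,\ 0\le M_0\le M}\Big\{[\iota(\delta)-M_0]^++\Phi(\delta,M-M_0)\Big\}.\tag{11}$$

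**Theorem 4.** *For every $h$-compressible library, every $n$ and $M$, and either rate criterion with any $\mathbf q$,*

$$R_{\mathsf W}(M)\le\min\big\{R_h^{\rm c}(M),\ 6\,\Psi_h(M)\big\}.$$

*Proof.* We measure lengths in units of $F'$ and omit $o(F)$ terms. This suffices because $\epsilon$ is arbitrary.

*Constant threshold.* Let $\delta(\cdot)\equiv\delta$. If the compressor selects $k\ge1$ files, then (9) and (10) give $k\delta<g\le h(k)$. Thus $g\le\iota(\delta)$, which also holds for $k=0$. An optimal plain code for the residuals gives (11).

*Decreasing threshold.* Let $\psi=\Psi_h(M)$. If $\psi=0$, then $h(m)\le M$, and $\delta\equiv0$ gives rate zero. Otherwise put

$$B=M+2\psi,\qquad\sigma=\max\Big\{\frac\psi n,\sqrt{\frac{\psi M}{m}}\Big\},\qquad\beta=\frac\sigma B,\qquad\delta(g)=2\sigma\sqrt{1-g/B}.$$

If $h(k)>k\sigma$, the last two terms of the minimum in (1) exceed $\psi$. Therefore

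$$h(k)>k\sigma\ \Longrightarrow\ h(k)\le M+\psi.\tag{12}$$

Let $g_k$ be the value of $g(I)$ after $k$ additions. We claim that

$$g_k\le M+\psi\qquad\text{and}\qquad y_k:=\sqrt{1-g_k/B}\le1-k\beta .\tag{13}$$

In particular, the threshold is always defined. The claim holds for $k=0$. Assume it for $k-1$. Since $\sigma^2\le\psi B$, we have $y_{k-1}^2\ge\psi/B\ge\beta^2$, and so $0\le y_{k-1}-\beta\le1-k\beta$. If a $k$-th file is added, (10) gives

$$1-\frac{g_k}{B}<y_{k-1}^2-2\beta y_{k-1}\le(y_{k-1}-\beta)^2\le(1-k\beta)^2\le1-k\beta .$$

Hence $h(k)\ge g_k>k\sigma$, and (12) yields $g_k\le M+\psi$. The same chain gives $y_k\le1-k\beta$. This proves (13).

At termination, let $y=\sqrt{1-g/B}$ and choose $M_0=Mg/B$. The uncached part of $V$ has size $g(1-M/B)=2\psi g/B\le2\psi$. The residuals have size $2\sigma y$, and the memory left for them is $My^2$. By (2), they are delivered at peak rate at most

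$$\min\Big\{2n\sigma,\ \frac{4m\sigma^2}{M}\Big\}\le4\psi .$$

The total is at most $6\psi$. ∎

**Corollary 1.** *Let $h$ be a profile.*

*(a) If $M\le h(m)/2$ or $\Psi_h(M)\ge2$, then for the peak rate and for the average rate under uniform demands,*

$$c_*\Psi_h(M)\le R_h^*(M)\le6\,\Psi_h(M).$$

*(b) For all $n$ and $M$,*

$$R_h^*(4M)\le R_h^{\rm c}(4M)\le4\,R_{\mathsf W^h}(M)\qquad\text{for the peak rate},$$

$$R_h^*(6M)\le R_h^{\rm c}(6M)\le16\,R_{\mathsf W^h}(M)\qquad\text{for the average rate, with any }\mathbf q.$$

*Proof.* Part (a) combines Theorems 2 and 4.

For (b), note that (6) gives $h(k)\le x+k\rho(x)$. If $h(k)>2k\rho(x)$, then $k\rho(x)<x$ and so $h(k)<2x$. Hence $\iota(2\rho(x))\le2x$.

Let $R=R_{\mathsf W^h}(M)$ and take $\delta=2\rho(x)$ in (11). For the peak rate, use $x=M+R$ and $M_0=2M$. By (7) and the homogeneity of $\Phi$, we get $R_h^{\rm c}(4M)\le2R+2R$. For the average rate, use $x=2M+2R$ and $M_0=4M$. By (8), we get $R_h^{\rm c}(6M)\le4R+12R$. ∎

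A profile does not record *which* files are correlated. A scheme that uses this information, as Comp-CACM does, can do better on a particular library. Corollary 1 says that no guarantee expressed through $h$ alone can improve on JR-CACM by more than constant factors.

## V. Numerical Results and Discussions

We now measure how far an easy library can be from a hard one with the same joint entropies.

**Theorem 5.** *(a) If $\mathsf W$ and $\mathsf W'$ realize the same profile, their peak rates satisfy*

$$R_{\mathsf W'}(2M)\le24\min\{n,\sqrt m\}\,R_{\mathsf W}(M).$$

*(b) Let $D=\lfloor\sqrt m\rfloor$. There are libraries $\mathsf W,\mathsf W'$ realizing $h_D$ such that, for $0<M\le D/2$,*

$$R_{\mathsf W}(M)\le D/M\qquad\text{and}\qquad R_{\mathsf W'}(M)\ge c_*\min\{n,D/2\}.$$

*Proof.* (a) Let $R=R_{\mathsf W}(M)$. For $s\le n$, any $k$ files can be recovered from $s$ caches and $\lceil k/s\rceil$ codewords. Fano's inequality gives

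$$h(k)\le sM+\lceil k/s\rceil R.\tag{14}$$

By Theorem 4, it suffices to show $\Psi_h(2M)\le4\min\{n,\sqrt m\}R$. Only indices $k$ with $h(k)>2M$ contribute to $\Psi_h(2M)$. For these, (14) with $s=1$ gives $h(k)<2kR$. So $\Psi_h(2M)\le2nR$, which settles the case $n\le\sqrt m$.

Now let $n>\sqrt m$. We may assume $h(k)>4\sqrt m\,R$, since otherwise the first term of the minimum is small enough. Then $k>2\sqrt m$. Apply (14) with

$$s=\min\{\lceil\sqrt m\,\rceil,\ \lfloor h(k)/(2M)\rfloor\}.$$

Since $sM\le h(k)/2$ and $R<h(k)/4$, we obtain $h(k)<4kR/s$. This rules out $s=\lceil\sqrt m\,\rceil$. Hence $s\ge h(k)/(4M)$, and so $h(k)^2<16kRM$. The third term of the minimum is then

$$\frac{m\,h(k)^2}{2k^2M}<\frac{8mR}{k}<4\sqrt m\,R.$$

(b) Take $\mathsf W'$ from Theorem 1 and apply (5).

Take for $\mathsf W$ the library of Appendix C with all shifts equal to zero. Its symbol positions are independent Reed–Solomon codewords of dimension $D$. As in [10], divide the positions into $\binom nt$ nearly equal blocks indexed by the $t$-subsets of receivers, with $t=\lfloor nM/D\rfloor$. Each receiver stores the information symbols of the blocks whose index contains it. This takes memory $Dt/n\le M$ and reveals those blocks of every file. The delivery of [2] then has rate $(n-t)/(t+1)\le D/M$. ∎

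Comparing $R_{\mathsf W}(D/4)$ with $R_{\mathsf W'}(D/2)$ shows that the factor in (a) has the right order.

Part (b) also limits a whole family of converses. Suppose a lower bound is valid for all libraries and depends on the library only through its normalized joint entropies. It then takes the same value on $\mathsf W$ and $\mathsf W'$. At $M=D/2$ it therefore misses the rate of $\mathsf W'$ by a factor of order $\min\{n,\sqrt m\}$. This is so whichever information inequalities are used to derive it.

The table shows peak rates for $n=10$ and $m=10^4$, for two libraries that realize $h_{100}$. The first row follows from (3) and (4). The second follows from the block scheme in the proof above.

| Cache size $M$ | 10 | 50 | 90 | 100 |
|---|---|---|---|---|
| Library of Theorem 1 | $\ge9.89$ | $\ge9.49$ | $\ge9.09$ | $0$ |
| Reed–Solomon library | $\le4.5$ | $\le0.84$ | $\le0.1$ | $0$ |

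Unicasting without caches costs $10$. On the first library, caches as large as 90% of the compressed library save less than 10% of this cost. Its rate-memory function is also not convex, so memory sharing between two operating points is not generally possible for correlated files with memory.

## VI. Conclusion

We have determined, up to constant factors, what a concave bound on the compressed size of any $k$ files guarantees for cache-aided delivery. Compressing against reference files and then applying correlation-unaware coded caching attains the guarantee. The converse works by showing that, on suitable libraries, every scheme contains a scheme for independent files.

Three questions remain open. The first is the worst case over memoryless libraries with a given profile. The second is the worst case under entropy constraints that distinguish between files. The third is a constant-factor result at equal cache size when $M>h(m)/2$ and $\Psi_h(M)<2$, a range in which Corollary 1(b) uses additional memory.

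## Appendix A: Decoder Systems

A *decoder system* for $b$-bit files consists of:

* a number of receivers $n$ and a nonempty demand set $G\subseteq[m]^n$;
* a cache length $\mu$ and codeword lengths $(L_{\mathbf d})_{\mathbf d\in G}$;
* maps $\phi_{u,\mathbf d}:\{0,1\}^\mu\times\{0,1\}^{L_{\mathbf d}}\to\{0,1\}^b$ for $u\in[n]$ and $\mathbf d\in G$.

It *accepts* a tuple $w$ if there are strings $z_1,\dots,z_n$ and $(x_{\mathbf d})_{\mathbf d\in G}$ with

$$\phi_{u,\mathbf d}(z_u,x_{\mathbf d})=w_{d_u}\qquad\text{for all }u\in[n],\ \mathbf d\in G.$$

Its *width* is $\mu+\max_{\mathbf d\in G}L_{\mathbf d}$. Restricting a system to fewer demands can only enlarge the accepted set.

**Lemma 1.** *Let $(R,M)$ be achievable for $\mathsf W$, and let $0<\epsilon<1/2$. There is a constant $a$ such that the following holds for all large $F$. Some decoder system with $G=[m]^n$, cache length at most $(M+\epsilon)F$ and load at most $(R+\epsilon)F$ accepts $\mathsf W$ with probability at least $F^{-a}$.*

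*Proof.* Take a scheme as in Definition 1. On its success event every codeword has length $O(F)$; for the average criterion this uses $q(\mathbf d)>0$. The vector of all $m^n$ codeword lengths therefore takes polynomially many values on that event. Keep the most likely value, and restrict the decoders to inputs of those lengths. ∎

One consequence is that

$$M+R\ge1\quad\text{whenever the files are uniform and }(R,M)\text{ is achievable}.\tag{15}$$

Indeed, for a demand $\mathbf d$ with the shortest codeword, acceptance confines $\mathsf W_{d_1}$ to at most $2^{(M+R+2\epsilon)F}$ values.

**Lemma 2.** *Let $(L_{\mathbf d})_{\mathbf d\in[m]^n}$ be lengths, let $\Theta>0$, and let $G=\{\mathbf d:L_{\mathbf d}\le\Theta\}$. Suppose a decoder system for $b$-bit files, $b\ge1$, has cache length $\mu$, demand set $G$ and these lengths, and accepts a fraction $\gamma>0$ of all tuples. In each case below there is a plain code for $b$-bit files with cache length at most $\mu+\log(mb/\gamma)+2$.*

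*(i) If $G=[m]^n$, the code has codeword lengths $L_{\mathbf d}$.*

*(ii) If $\bar L:=\sum_{\mathbf d}q(\mathbf d)L_{\mathbf d}\le\Theta/2$, the code has average load at most $(2+4b/\Theta)\bar L$.*

*Proof.* We first use a standard covering argument (compare [13, Prop. 2]). Take $K=\lceil mb/\gamma\rceil$ independent uniform translates of the accepted set. They miss a given tuple with probability at most $e^{-mb}<2^{-mb}$, so some $K$ translates cover all tuples.

Given $w$, the sender chooses a translation vector $v$ for which $w\oplus v$ is accepted. It uses the strings $z_u$ and $x_{\mathbf d}$ that witness acceptance, and stores the index of $v$ in every cache. This serves all demands in $G$ on all tuples, which proves (i).

For (ii), let $e(\mathbf d)$ be the minimum, over $\mathbf d',\mathbf d''\in G$, of the number of receivers $u$ with $d_u\notin\{d'_u,d''_u\}$. For $\mathbf d\notin G$, send the codewords of a fixed minimizing pair, and then send the $e(\mathbf d)$ unmet requests uncoded. This costs at most $2\Theta+b\,e(\mathbf d)\le2L_{\mathbf d}+b\,e(\mathbf d)$ bits.

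Talagrand's inequality for control by two points [15, Thm. 3.1.1] states that $\mathbb E\,2^{e(\mathbf d)}\le q(G)^{-2}$ for every product measure $q$. By Markov's inequality, $p:=1-q(G)\le\bar L/\Theta\le1/2$. Jensen's inequality then gives

$$\mathbb E\,e(\mathbf d)\le-2\log(1-p)\le4p\le4\bar L/\Theta .$$

The stated bound follows. ∎

Call a decoder system for $F$-bit files *$N$-narrow* if $nm^n\le F$ and its width is at most $\log N-3\sqrt F$. The first condition holds for each fixed $n$ once $F$ is large.

**Lemma 3.** *Suppose that to each $N$-narrow system are associated independent random variables $Y_1,\dots,Y_N$ with values in $[0,1]$. For all large $F$, uniformly in $N$, the probability that*

$$\frac1N\sum_{i=1}^N(Y_i-\mathbb EY_i)>2^{-\sqrt F}$$

*holds for some $N$-narrow system is at most $\exp(-N4^{-\sqrt F})$.*

*Proof.* Put $s=\log N-3\sqrt F$. If $s<0$, there are no such systems. Otherwise there are at most $F(s+2)^{F+1}$ choices of $n$, $G$, $\mu$ and the lengths. Each system has at most $F$ maps, and each map is a table of at most $2^s$ entries of $F$ bits. For large $F$, the number of systems is thus at most

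$$F(s+2)^{F+1}\,2^{F^22^s}\le\exp(F^22^s)=\exp(F^2N8^{-\sqrt F}).$$

For one system, Hoeffding's inequality bounds the probability by $\exp(-2N4^{-\sqrt F})$. The union bound gives the claim once $F^2\le2^{\sqrt F}$. ∎

## Appendix B: Proof of Theorem 1

Any $h_D$-compressible library can be served by a plain code. It can also be served by caching as much of its compressed description as fits and multicasting the rest. So the right side of (4) is an upper bound on $R^*_{h_D}(M)$.

If $D=1$, take $m$ copies of one uniform file. By (15) its rate is $[1-M]^+$ under either criterion, and both claims follow. Assume now that $D>1$.

**Construction.** Let $N=2^{\lceil DF\rceil}$. Draw tuples $c(1),\dots,c(N)$ independently and uniformly from $(\{0,1\}^F)^m$. For a fixed codebook, let $\mathsf W=c(J)$ with $J$ uniform on $[N]$.

Apply Lemma 3 with $Y_i$ the indicator that $c(i)$ is accepted. Except with probability $\exp(-N4^{-\sqrt F})$ over the codebook, every $N$-narrow system satisfies

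$$\mathbb P(\mathsf W\text{ is accepted})\le(\text{fraction of all tuples accepted})+2^{-\sqrt F}.\tag{16}$$

Call the codebook *balanced* if, for each $f$, every string occurs equally often among $c_f(1),\dots,c_f(N)$. The uniform type is the most likely of at most $(N+1)^{2^F}$ types. So balance has probability at least $(N+1)^{-m2^F}$. Since $D>1$, we have $m2^F\ln(N+1)=o(N4^{-\sqrt F})$. Hence (16) holds with probability tending to one even when we condition on balance.

Under this conditioning the $m$ coordinates remain independent, and $c_f(i)=c_f(j)$ has probability at most $2^{-F}$ for $i\ne j$. The collision probability of $\mathsf W_S$ therefore has mean at most $1/N+2^{-|S|F}$. By Markov's inequality, with probability at least $1/2$ it is at most $2^{m+1}$ times this bound for all $S$.

Fix a balanced codebook with this property and with (16). Its files are uniform. Entropy is at least the negative logarithm of the collision probability, so $H(\mathsf W_S)\ge h_D(|S|)F-m-2$. Also, $\mathsf W_S$ takes at most $\min\{2^{|S|F},N\}$ values. Thus $\mathsf W$ realizes $h_D$.

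**Peak rate.** Let $(R,M)$ be achievable with $R+M<D$. For small $\epsilon$ and large $F$, the system of Lemma 1 is $N$-narrow. By (16), it accepts a fraction at least $F^{-a}/2$ of all tuples. Lemma 2(i) turns it into a plain code with $O(\log F)$ extra cache bits. Hence $\Phi(1,M)\le R$, which proves (4).

**Average rate.** Let $\Delta=[D-M]^+$, and let $(R,M)$ be achievable with $R<\Delta/2$. Fix $\theta\in(2R,\Delta)$. Restrict the system of Lemma 1 to the demands with $L_{\mathbf d}\le\Theta:=\theta F$. For small $\epsilon$ and large $F$, it is $N$-narrow and $\bar L\le\Theta/2$. By (16) and Lemma 2(ii), $\Phi(1,M)\le(2+4/\theta)R$. Letting $\theta\to\Delta$, we conclude that in all cases

$$R_{\mathsf W}(M)\ge\min\Big\{\frac\Delta2,\ \frac{\Phi(1,M)}6\min\{1,\Delta\}\Big\}.\tag{17}$$

**Explicit bound.** Let $M\le m/2$. Put $A=m/M\ge2$, $\nu=\min\{n,m,A\}\ge1$ and $\ell=\min\{n,m,\lceil A/3\rceil\}$. Since $\ell\le m$, we have $1-(1-1/m)^\ell\ge\ell/(2m)$. So (3) gives

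$$\Phi(1,M)\ge\frac\ell2\Big(1-\frac\ell A\Big).$$

If $\ell=\lceil A/3\rceil$, then $\ell/A\in[1/3,2/3]$ and the right side is at least $A/9$. Otherwise $\ell=\min\{n,m\}<A/3$ and it is at least $\ell/3$. In both cases $\Phi(1,M)\ge\nu/9$.

Substituting in (4) and (17) gives $R_{\mathsf W}(M)\ge c_*\min\{\Delta,\nu\}$. As $\Delta\le m$, this is (5). ∎

## Appendix C: Proof of Theorem 3

**Construction.** We start from the standard realization of a concave profile by Reed–Solomon codes of several dimensions. We then shift each symbol position by a function of the earlier ones.

Fix a field $\mathbb K$ of size $2^r\ge m$ and distinct points $\alpha_1,\dots,\alpha_m\in\mathbb K$. Let $F=rT$ and view each file as $T$ field symbols. For other values of $F$, append fewer than $r$ independent uniform bits to each file. The converse uses only multiples of $r$.

Choose integers $1\le k_1\le\dots\le k_T\le m$ so that, for each $k\in[m]$, exactly $\lfloor T(h(k)-h(k-1))\rfloor$ of them are at least $k$. This is possible because $h$ is a profile. Then

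$$r\sum_{t=1}^T\min\{k_t,s\}=h(s)F+O(1),\qquad s\in[m].\tag{18}$$

Let $Q_1,\dots,Q_T$ be independent, with $Q_t$ a uniform polynomial over $\mathbb K$ of degree less than $k_t$. Given functions $\pi_t$ with values in $\mathbb K^m$, define symbol $t$ of file $f$ by

$$\mathsf W_{f,t}=Q_t(\alpha_f)+\pi_{t,f}(Q_1,\dots,Q_{t-1}).$$

This library realizes $h$ for every choice of the shifts $\pi_t$. To see this, let $|S|=s$. The positions with $k_t\le s$ come first, and their polynomials can be recovered from $\mathsf W_S$ one after another by interpolation. At each later position $t$, the $s$ symbols are uniform on $\mathbb K^s$ given $Q_1,\dots,Q_{t-1}$. Hence $\mathsf W_S$ is uniform on a set whose log-size is the left side of (18). For $s=1$ this equals $F$.

**Choice of shifts.** For $\tau\in[T]$, let $C_\tau=r\sum_{t\le\tau}k_t$. Let $\mathsf W^{(\tau)}$ be obtained from $\mathsf W$ by replacing all symbols after position $\tau$ with independent uniform symbols. We claim that, for large $F$, the shifts can be chosen so that

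$$\mathbb P(\mathsf W\text{ is accepted})\le\mathbb P(\mathsf W^{(\tau)}\text{ is accepted})+2^{-\sqrt F}\tag{19}$$

for every $\tau$ and every $2^{C_\tau}$-narrow system.

Draw all values of all the functions $\pi_t$ independently and uniformly. Fix $\tau$ and condition on $\pi_1,\dots,\pi_\tau$. For each of the $N=2^{C_\tau}$ values $p$ of $(Q_1,\dots,Q_\tau)$, let

$$Y_p=\mathbb P\big(\mathsf W\text{ is accepted}\mid(Q_1,\dots,Q_\tau)=p\big),$$

regarded as a function of the remaining shifts.

The variable $Y_p$ depends only on values of $\pi_t$, $t>\tau$, at arguments beginning with $p$. These sets of values are disjoint for distinct $p$, so the $Y_p$ are independent. For any fixed $(Q_1,\dots,Q_T)$, the random shifts make the symbols after position $\tau$ independent and uniform. So the average of the $\mathbb EY_p$ is the acceptance probability of $\mathsf W^{(\tau)}$.

Narrow systems exist only if $N\ge8^{\sqrt F}$. By Lemma 3, (19) therefore fails for this $\tau$ with probability at most $\exp(-2^{\sqrt F})$. A union bound over $\tau\le T$ proves the claim. Fix such shifts and call the library $\mathsf W^h$. It does not depend on $n$, $M$ or $\mathbf q$.

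**Reduction to independent files.** Let $(R,M)$ be achievable for $\mathsf W^h$. Put $x=M+R$ for the peak rate and $x=2M+2R$ for the average rate. If $x\ge h(m)$, then $\rho(x)=0$ and there is nothing to prove. Otherwise take $\epsilon\in(0,1/2)$ with $x+4\epsilon<h(m)$, and let $F$ be large.

Let $\tau$ be the least index with $C_\tau\ge(x+4\epsilon)F$. It exists by (18). Each file has $b=r(T-\tau)$ bits after position $\tau$. For any set $S$ of $k$ files,

$$h(k)F-O(1)\le H(\mathsf W_S)\le C_\tau+kb\le(x+4\epsilon)F+rm+kb.$$

Maximizing over $k$ gives

$$b\ge(\rho(x)-5\epsilon)F.\tag{20}$$

Restrict the system of Lemma 1 to the demands with $L_{\mathbf d}\le\Theta:=(x-M+2\epsilon)F$. Its width is at most $(x+3\epsilon)F\le C_\tau-3\sqrt F$. By (19), it accepts $\mathsf W^{(\tau)}$ with probability at least $F^{-a}/2$. So for some fixed value of the first $\tau$ positions, it accepts at least that fraction of all completions. Keep only the last $b$ output bits of each decoder. The result is a decoder system for $b$-bit files that accepts a fraction at least $F^{-a}/2$ of all tuples.

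For the peak rate, the restriction removed no demand. Lemma 2(i) gives a plain code with cache length at most $(M+\epsilon)F+O(\log F)$ and load at most $(R+\epsilon)F$. Together with (20), letting $\epsilon\to0$ proves (7).

For the average rate, $\Theta=(M+2R+2\epsilon)F\ge2\bar L$. Also $\Theta\ge F\ge b$ by (15). Lemma 2(ii) gives a plain code with the same cache bound and load at most $6(R+\epsilon)F$. This proves (8). ∎
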